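# On the Rademacher Theorem for Functions That Are Lipschitz with Respect to a Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari and Yao asked for a Rademacher theorem for functions that are locally Lipschitz with respect to a kernel η. We give a necessary and sufficient condition for all kernels whose class contains the ordinary locally Lipschitz functions: the theorem holds iff, locally, the chain distance generated by η is $O(\|x-z\|)$ at almost every $z$. No continuity or measurability of η is assumed. For the remaining kernels, this condition is no longer necessary, even if η is continuous and skew. We prove that, for an arbitrary kernel, the Rademacher theorem forces the chain distance on balls of radius $r$ to be $O(r\log(1/r))$ locally in measure, and that this order cannot be improved.

**Key Words.** Rademacher theorem, Stepanov theorem, η-Lipschitz functions, subinvex functions, random partitions, expander graphs.

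## 1. Introduction and Preliminaries

In the theory of invexity, the difference $x-z$ is replaced by a kernel $\eta(x,z)$. The corresponding Lipschitz condition is used in Refs. 1–2 to bound the η-subdifferential of a subinvex function. In Ref. 1, it is the regularity assumption that leads from the Minty to the Stampacchia vector variational-like inequality. Ordinary Lipschitz functions are differentiable almost everywhere (a.e.) by the Rademacher theorem, a basic tool of nonsmooth optimization (Ref. 3). In Section 1 of Ref. 1, Ansari and Yao posed the problem of proving this theorem for functions that are locally Lipschitz with respect to (wrt) a fixed kernel.

The Stepanov theorem (Ref. 4) yields a sufficient condition on the kernel, so the difficulty lies in the converse. Several converses are known in other settings. In Ref. 5, the measures for which the Euclidean Rademacher theorem holds are identified. For the differentiability spaces of Refs. 6–7, rectifiability is deduced from density bounds in Ref. 8, from the differentiability of metric-valued maps in Ref. 9, and from an embedding into a space with the Radon–Nikodym property in Ref. 10. Differentiability there has a weaker remainder than the classical one used here. On the other hand, we test only real-valued functions and assume no density bound, embedding, or separability. Curves in metric spaces are studied through their Lipschitz post-compositions in Ref. 11.

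The purpose of this paper is to solve the problem of Ref. 1 whenever it asks for an extension of the Rademacher theorem, that is, whenever the new class contains the classical one. We determine, up to a null set, where differentiability can fail (Theorem 2.1 and Corollary 2.1). For arbitrary kernels, we obtain a necessary condition with a logarithmic loss (Theorem 3.1), but not a characterization. Theorem 4.1 shows that the logarithm cannot be reduced and that the lower bound on η in Theorem 2.1 cannot be weakened by any factor tending to zero.

Let $X\subseteq\mathbb R^n$ be open and nonempty, and let $\eta:X\times X\to\mathbb R^l$ be any map. We denote by λ the Lebesgue outer measure and by $B(z,r)$ an open Euclidean ball. A function $g:X\to\mathbb R$ is Lipschitz wrt η on $V\subseteq X$ iff, for some $k>0$,
$$|g(x)-g(z)|\le k\|\eta(x,z)\|,\qquad \forall x,z\in V.$$
It is locally Lipschitz wrt η iff every point has such a neighborhood $V$. We say that η has the *Rademacher property* iff every function that is locally Lipschitz wrt η is differentiable a.e. in $X$.

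The kernel is *nondegenerate* on $X$ iff, for some $c\in(0,1]$,
$$\|\eta(x,z)\|\ge c\|x-z\|,\qquad\forall x,z\in X. \tag{1}$$
Testing the coordinate functions shows that (1) holds iff every ordinary Lipschitz function on $X$ is Lipschitz wrt η.

The *chain distance* of η is defined by $d(z,z)=0$ and
$$d(x,z)=\min\Big\{1,\ \inf\sum_{i=1}^q\min\{\|\eta(x_{i-1},x_i)\|,\|\eta(x_i,x_{i-1})\|\}\Big\},$$
where the infimum is over the finite chains $x=x_0,\dots,x_q=z$ in $X$. It is a pseudometric. The $d$-Lipschitz functions are exactly the bounded functions that are Lipschitz wrt η on $X$. They form a Banach space $\mathcal L$ with norm $\max\{\|g\|_\infty,[g]\}$, where $[g]$ is the least Lipschitz constant for $d$.

The *Stepanov set* of η is
$$S=\Big\{z\in X:\ \limsup_{x\to z}\,d(x,z)/\|x-z\|<\infty\Big\}.$$
It is the union of the relatively closed sets $\{z: d(x,z)\le k\|x-z\|,\ \forall x\in X\}$, $k\in\mathbb N$.

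The passage from η to $d$ is essential. For example, on $X=(0,1/2)^2$, let $\eta(x,z)=x-z$ if $x-z$ is parallel to an axis, and $\eta(x,z)=(x-z)/\|x-z\|^{1/2}$ otherwise. Then $\|\eta(x,z)\|/\|x-z\|$ is unbounded near every $z$, whereas $d(x,z)\le\sqrt2\,\|x-z\|$.

We note also that every pseudometric $d_0$ on $X$ defines a kernel
$$\eta(x,z)=d_0(x,z)\,(x-z)/\|x-z\|,\qquad \eta(z,z)=0, \tag{2}$$
with chain distance $\min\{1,d_0\}$. This kernel is skew, i.e., $\eta(x,z)+\eta(z,x)=0$, and it is continuous if $d_0$ is.

We shall use freely the McShane theorem: a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant. We shall also need the Stepanov theorem.

**Theorem 1.1.** See Ref. 4, Theorem 3.1.9. Any function $g:X\to\mathbb R$ is differentiable at almost every point $z$ at which $\limsup_{x\to z}|g(x)-g(z)|/\|x-z\|<\infty$.

For a bounded function $g$, put
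$$Tg(z)=\sup_{x\in X\setminus\{z\}}|g(x)-g(z)|/\|x-z\|.$$
The operator $T$ is sublinear, and $Tg(z)<\infty$ if $g$ is differentiable at $z$. Moreover,
$$g_j\to g\ \text{pointwise}\quad\Longrightarrow\quad Tg\le\liminf_j Tg_j. \tag{3}$$
By the triangle inequality, $\{Tg\le M\}$ is closed in $X$. On this set, $g$ agrees with an ordinary $M$-Lipschitz function $\tilde g$. By Theorem 1.1 and the density theorem, $\nabla g=\nabla\tilde g$ a.e. there. In particular, $g$ and $\nabla g$ are measurable on $\{Tg<\infty\}$. Finally,
$$x\in X,\ \ \|x-z\|\le r,\ \ |g(x)-g(z)|\ge b>0\quad\Longrightarrow\quad Tg>b/(4r)\ \text{ on } B(z,r)\cap X. \tag{4}$$
Indeed, at each point of this ball, $g$ differs by at least $b/2$ from $g(x)$ or from $g(z)$.

A compact set $K\subset X$ is called *tame* iff $Tg<\infty$ a.e. on $K$ for every $g\in\mathcal L$. This makes sense for any pseudometric $d\le1$. The next statement is a form of the Banach continuity principle.

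**Proposition 1.1.** If $K$ is tame, then
$$m_K(M):=\sup\{\lambda(K\cap\{Tg>M\}):\ [g]\le1\}\to0,\qquad\text{as } M\to\infty.$$

**Proof.** Let $\varepsilon>0$. The sets $\{g\in\mathcal L:\lambda(K\cap\{Tg>k\})\le\varepsilon\}$, $k\in\mathbb N$, cover $\mathcal L$. They are closed by (3) and the Fatou lemma. By the Baire theorem, one of them contains a closed ball, with center $g_0$ and radius δ. If $[g]\le1$, we may add a constant to get $\|g\|_\infty\le1$. Since $\delta Tg\le T(g_0+\delta g)+Tg_0$, we obtain $m_K(2k/\delta)\le2\varepsilon$. □

## 2. Rademacher Theorem for Nondegenerate Kernels

In Propositions 2.1–2.4, $X$ is an open ball and $d$ is any metric on $X$ such that
$$\|x-z\|\le d(x,z)\le1. \tag{5}$$
As in other constructions of nondifferentiable functions (see Ref. 7), we superpose perturbations at separated scales. The main point is Proposition 2.3: outside $S$, a perturbation can create large difference quotients on a set whose measure exceeds the Dirichlet integral of the perturbation.

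**Proposition 2.1.** Every tame set of positive measure contains a compact set $K$ of positive measure such that, for some constant $L$,
$$\|\nabla g\|\le L[g]\quad\text{a.e. on }K,\qquad\forall g\in\mathcal L. \tag{6}$$

**Proof.** Let $K_0$ be the given set, and choose $L$ with $m_{K_0}(L)<\lambda(K_0)$. The essential supremum on $K_0$ of the family $\{\|\nabla g\|:[g]\le1\}$ has the form $G=\sup_i\|\nabla g_i\|$ for a sequence with $[g_i]\le1$. It suffices to show that $\lambda(K_0\cap\{G>L\})\le m_{K_0}(L)$.

Up to an arbitrarily small measure, $K_0\cap\{G>L\}$ is a union of disjoint compact sets $K_1,\dots,K_q$ such that $g_i$ is differentiable and $\|\nabla g_i\|>L$ on $K_i$. Choose $\delta>0$ such that the δ-neighborhoods of these sets lie in $X$ and have mutual distances at least δ. On the $i$th neighborhood, put $g=\operatorname{dist}(g_i,\delta\mathbb Z)$. By (5), $g$ is 1-Lipschitz for $d$, and we extend it to $X$.

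If $z\in K_i$ and $x$ is near $z$, then $|g(x)-g(z)|=|g_i(x)-g_i(z)|$. Hence $Tg>L$ on $K_1\cup\dots\cup K_q$, and the claim follows. □

**Proposition 2.2.** Let $K$ be tame and satisfy (6). Let $[g]<4$, and let $A\subseteq K$ be a compact set on which $\|\nabla g\|\le1$. Suppose that
$$g(x)=g(z)+\langle\nabla g(z),x-z\rangle+o(\|x-z\|),\qquad\text{uniformly in } z\in A. \tag{7}$$
Then, for small $\delta>0$, there are functions $g_\delta$ with $[g_\delta]<4$ which are 2-Lipschitz in the ordinary sense on each ball $B(z,\delta)$, $z\in A$, and satisfy
$$\|g_\delta-g\|_\infty\to0,\qquad\int_K\|\nabla g_\delta-\nabla g\|^2\to0,\qquad\text{as }\delta\to0.$$

**Proof.** Near $A$, let $p$ be the continuous piecewise multilinear interpolant of $g$ on the grid $\delta\mathbb Z^n$. Let $a_z$ be the affine function in (7). Interpolation reproduces affine functions. Hence, on $B(z,3\delta)$ and uniformly in $z\in A$, we have $p-g=o(\delta)$, and $p-a_z$ has ordinary Lipschitz constant $o(1)$. Put
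$$\chi=\min\{1,(2-\operatorname{dist}(\cdot,A)/\delta)_+\},\qquad g_\delta=g+\chi\,(p-g).$$
Then $\|g_\delta-g\|_\infty=o(\delta)$, and $g_\delta=p$ on each $B(z,\delta)$, $z\in A$.

If $\|x-y\|\ge\delta$, or if $\chi(x)=\chi(y)=0$, then (5) gives
$$|g_\delta(x)-g_\delta(y)|\le([g]+o(1))\,d(x,y).$$
Otherwise, $x$ and $y$ lie in a common ball $B(z,3\delta)$, $z\in A$, and
$$\begin{aligned}g_\delta(x)-g_\delta(y)={}&(1-\chi(x))(g(x)-g(y))+\chi(x)(p(x)-p(y))\\&+(\chi(x)-\chi(y))(p(y)-g(y)).\end{aligned}$$
Therefore, $[g_\delta]\le\max\{[g],1\}+o(1)<4$.

The difference $\nabla g_\delta-\nabla g$ is uniformly $o(1)$ a.e. on $A$. It vanishes a.e. on the part of $K$ where $\operatorname{dist}(\cdot,A)>2\delta$. The rest of $K$ has measure tending to zero, and there the difference is bounded by $8L$. □

**Proposition 2.3.** For every $M>0$, there is $\kappa\in(0,1)$, depending only on $M$ and $n$, with the following property. Let $K$ be tame and satisfy (6), and let $z\notin S$ be a density point of a compact set $A\subseteq K$. Then there are arbitrarily small balls $B$ centered at $z$, each with a function $\psi\in\mathcal L$ and a measurable set $V\subseteq A\cap B$, such that:

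(i) $\psi=0$ outside $B$, $[\psi]\le1/2$, and $\|\psi\|_\infty$ is at most the radius of $B$;

(ii) for each $y\in V$, there is $y'\in B$ with $|\psi(y')-\psi(y)|>M\|y'-y\|$;

(iii) $\lambda(V)-\int_K\|\nabla\psi\|^2\ge\kappa\lambda(B)$.

**Proof.** Below, $C$ denotes constants depending only on $n$. A number $a\ge\max\{16,64M\}$, depending only on $M$ and $n$, will be fixed at the end.

Since $z\notin S$, there is a sequence of points $x\to z$ along which $r=\|x-z\|$ and $D=d(x,z)$ satisfy $r/D\to0$. The symbol $o(\cdot)$ refers to this sequence. Define
$$w=\min\{1,d(\cdot,z)/D\},\qquad W=\{Tw>1/(8r)\},\qquad v(\rho)=\lambda(W\cap B(z,\rho)).$$
Then $[w]\le1/D$, and $B(z,r)\subseteq W$ by (4).

We first select a radius ρ such that
$$ar\le\rho\le a^{n+1}r,\qquad v(2\rho)\le2^{n+1}v(\rho). \tag{8}$$
If the last inequality fails for $\rho=2^iar$, $i=0,\dots,k-1$, then
$$2^{k(n+1)}\lambda(B(z,r))\le v(2^kar)\le(2^ka)^n\lambda(B(z,r)),$$
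so that $2^k\le a^n$. Hence it holds for some radius $2^kar$, and the first such radius satisfies (8). Put $B=B(z,2\rho)$.

Let $\tilde w:\mathbb R^n\to[0,1]$ be an ordinary $1/(8r)$-Lipschitz function that agrees with $w$ on $X\setminus W$. By (6), $\|\nabla\tilde w\|\le L/D$ a.e. on $K\setminus W$. Thus,
$$\int_B\|\nabla\tilde w\|\le\frac{v(2\rho)+\lambda(B\setminus K)}{8r}+\frac LD\,\lambda(B).$$
Let $b$ be the mean of $\tilde w$ on $B$. We have $|w-b|\le1$, $\lambda(B\setminus K)=o(\rho^n)$, and $\rho/D\to0$. The $L^1$ Poincaré inequality and (8) give
$$\int_{K\cap B}|w-b|^2\le v(2\rho)+C\rho\int_B\|\nabla\tilde w\|\le C\,\frac\rho r\,v(\rho)+o(\rho^n). \tag{9}$$

Let $\chi:\mathbb R^n\to[0,1]$ be $(2/\rho)$-Lipschitz, equal to 1 on $B(z,3\rho/2)$, and equal to 0 outside $B$. Set
$$\psi=8Mr\,\chi\,(w-b),\qquad V=A\cap W\cap B(z,\rho).$$
Then $\|\psi\|_\infty\le8Mr\le\rho$. By (5),
$$[\psi]\le8Mr(2/\rho+1/D)\le1/4+o(1).$$
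This proves (i).

If $y\in V$, there is $y'$ with $|w(y')-w(y)|>\|y'-y\|/(8r)$. Necessarily $\|y'-y\|<8r\le\rho/2$. Hence $\chi(y)=\chi(y')=1$, and (ii) follows.

Finally, $\|\nabla\psi\|\le8Mr(2|w-b|/\rho+L/D)$ a.e. on $K\cap B$. From (8)–(9) and the density of $A$ at $z$, we get
$$\int_K\|\nabla\psi\|^2\le\frac{CM^2}{a}\,v(\rho)+o(\rho^n),\qquad\lambda(V)\ge v(\rho)-o(\rho^n).$$
Fix $a$ so that $CM^2/a\le1/2$. Since
$$v(\rho)\ge\lambda(B(z,r))\ge(2a^{n+1})^{-n}\lambda(B),$$
property (iii) holds eventually, with $\kappa=(2a^{n+1})^{-n}/4$. □

**Proposition 2.4.** Almost every point of a tame set belongs to $S$.

**Proof.** Suppose not. By Proposition 2.1, there is a tame set $K$ of positive measure, disjoint from $S$, which satisfies (6). Choose $M$ such that $m_K(M/4)\le\lambda(K)/8$. For $[g]<4$, define
$$J(g)=\lambda(K\cap\{Tg>M\})-\int_K\|\nabla g\|^2.$$
The first term is at most $\lambda(K)/8$, and $J(0)=0$. Hence $J^*=\sup J$ is finite and nonnegative.

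Let κ be the constant of Proposition 2.3 for $M+2$, and put $\varepsilon=\kappa\lambda(K)/16$. Choose $g$ with $[g]<4$ and $J(g)>J^*-\varepsilon$. Then $\int_K\|\nabla g\|^2\le\lambda(K)/4$. So the part of $K$ where $Tg\le M$ and $\|\nabla g\|\le1$ has measure at least $5\lambda(K)/8$.

By the Egorov theorem, this part contains a compact set $A$ with $\lambda(A)>\lambda(K)/2$ on which (7) holds. The theorem applies because the supremum of the relative remainder over $0<\|x-z\|<1/k$ is a lower semicontinuous function of $(z,g(z),\nabla g(z))$, and hence is measurable on $K$.

Put $H=K\cap\{Tg>M\}$. By (3) and dominated convergence, there is $\tau>0$ such that
$$\|f-g\|_\infty<\tau\quad\Longrightarrow\quad\lambda(H\setminus\{Tf>M\})<\varepsilon. \tag{10}$$
Fix δ and $g_\delta$ as in Proposition 2.2, with
$$\|g_\delta-g\|_\infty<\tau/2,\qquad \int_K\|\nabla g_\delta\|^2\le\int_K\|\nabla g\|^2+\varepsilon.$$
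Next, fix $\sigma>0$ with $\sigma<\min\{\tau,\delta\}/2$ and $[g_\delta]+4\sigma/\delta<4$.

By Proposition 2.3 and the Vitali covering theorem, there are finitely many disjoint balls $B_i$, centered in $A$ and of radii less than σ, with associated $\psi_i$ and $V_i$, such that $\sum_i\lambda(B_i)\ge\lambda(K)/2$. Let $\psi=\sum_i\psi_i$. Then $\|\psi\|_\infty\le\sigma$. Also $[\psi]\le1$, since at most two summands are nonzero at a given pair of points.

Put $f=g_\delta\pm\psi$, choosing the sign for which $\pm\int_K\langle\nabla g_\delta,\nabla\psi\rangle\le0$. We check that $[f]<4$. If $\|x-y\|<\delta/2$ and one of $x,y$ lies in some $B_i$, then both lie in a ball $B(z,\delta)$ with $z\in A$, so that $|f(x)-f(y)|\le3d(x,y)$. In all other cases,
$$|f(x)-f(y)|\le([g_\delta]+4\sigma/\delta)\,d(x,y).$$

Since $g_\delta$ is 2-Lipschitz on $B_i$, we have $Tf>M$ on $V_i$. The sets $V_i$ lie in $A$, so they do not meet $H$. From (10), we obtain
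$$J(f)\ge J(g)-2\varepsilon+\sum_i\Big(\lambda(V_i)-\int_K\|\nabla\psi_i\|^2\Big)\ge J(g)+6\varepsilon>J^*,$$
which is impossible. □

We can now prove the main result.

**Theorem 2.1.** Let $X\subseteq\mathbb R^n$ be open, and let η be nondegenerate on $X$. Then:

(a) every function that is locally Lipschitz wrt η is differentiable a.e. in $S$;

(b) there is a bounded function, Lipschitz wrt η on $X$, which is nondifferentiable at almost every point of $X\setminus S$.

In particular, η has the Rademacher property iff $\lambda(X\setminus S)=0$.

**Proof.** (a) Let $z\in S$, and let $g$ be Lipschitz wrt η on $B(z,\rho)$ with constant $k$. By (1), a chain from $z$ whose sum is less than $c\rho$ stays in this ball. Hence $|g(x)-g(z)|\le k\,d(x,z)$ for $x$ near $z$, and Theorem 1.1 applies.

(b) Choose a sequence $g_i\in\mathcal L$ such that $E=\bigcup_i\{Tg_i=\infty\}$ is an essential union of all the sets $\{Tg=\infty\}$, $g\in\mathcal L$. We may assume that $g_i$ has norm at most $2^{-i}$. Every compact set $K\subseteq X\setminus E$ is tame.

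Suppose that such a set $K$ lies in an open ball $V\subseteq X$ of diameter at most 1. The metric $\min\{1,d/c\}$ on $V$ satisfies (5) and is bi-Lipschitz equivalent to $d$. By the McShane theorem, $K$ is tame for this metric too. Proposition 2.4 gives $\lambda(K\setminus S)=0$. Consequently, $E$ contains almost all of $X\setminus S$.

For $t\in[0,1]^{\mathbb N}$, put $g_t=\sum_it_ig_i$. The sets $\{(t,z):Tg_t(z)\le M\}$ are closed in $[0,1]^{\mathbb N}\times X$. If $Tg_i(z)=\infty$ and all coordinates other than $t_i$ are fixed, then sublinearity shows that $Tg_t(z)<\infty$ for at most one value of $t_i$. By the Fubini theorem, for almost every $t$, we have $Tg_t=\infty$ a.e. on $E$. Any such $g_t$ is as required. □

The next corollary answers the question of Ref. 1 in its local form.

**Corollary 2.1.** Assume that every locally Lipschitz function on $X$ is locally Lipschitz wrt η. Then $X$ is covered by open balls on which η is nondegenerate. The kernel has the Rademacher property iff, for every such ball $V$, the Stepanov set of $\eta|_{V\times V}$ has full measure in $V$.

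**Proof.** The first assertion follows by testing the coordinate functions, and sufficiency follows from Theorem 2.1(a).

If the condition fails on $V$, take the function given by Theorem 2.1(b) on $V$. Multiply it by a smooth function, compactly supported in $V$, which equals 1 near a set of positive measure where differentiability fails. Extended by zero, the product is locally Lipschitz wrt η on $X$. □

**Corollary 2.2.** Let η be nondegenerate on $X$, and let μ be a positive Radon measure on $X$. All functions that are locally Lipschitz wrt η are differentiable μ-a.e. iff $\mu\ll\lambda$ and $\mu(X\setminus S)=0$.

**Proof.** By Ref. 5, a positive Radon measure on $\mathbb R^n$ for which all ordinary real Lipschitz functions are differentiable a.e. is absolutely continuous. Apply this to the restrictions of μ to compact sets, and use Theorem 2.1. □

**Corollary 2.3.** Let $u$ be any map from $X$ into a metric space $Y$. Then
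$$\limsup_{x\to z}\,d_Y(u(x),u(z))/\|x-z\|<\infty,\qquad\text{for a.e. }z\in X,$$
iff $x\mapsto F(x,u(x))$ is differentiable a.e. for every Lipschitz function $F:\mathbb R^n\times Y\to\mathbb R$.

**Proof.** By the McShane theorem, these compositions are exactly the functions that are Lipschitz wrt the scalar kernel $\|x-z\|+d_Y(u(x),u(z))$. Apply Theorem 2.1. □

## 3. Logarithmic Bound for Arbitrary Kernels

In this section, nothing is assumed about the size of η, so Euclidean cutoff functions are not available. We replace them by random partitions. In a finite metric space, $B[x,t]$ denotes the closed ball and $\#$ denotes cardinality.

**Proposition 3.1.** See Ref. 12, Lemma 3.1. For every finite metric space and every $D>0$, there is a random partition $P$ into sets of diameter at most $D$ such that
$$\Pr\big(B[x,t]\subseteq P(x)\big)\ge\big(\#B[x,D/8]/\#B[x,D]\big)^{16t/D}$$
for all $x$ and all $t\in(0,D/8]$. Here, $P(x)$ is the set containing $x$.

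The next proposition adapts the construction of Ref. 13, which refines the Bourgain embedding (Ref. 14). We include a proof of the form that we need.

**Proposition 3.2.** Let $(Z,d)$ be a pseudometric space with at most $N$ points, and let $\mathcal D=\{D_0,2D_0,\dots,2^{q-1}D_0\}$, where $D_0>0$. There is a random function $\varphi:Z\to\mathbb R$, with Lipschitz constant at most $160(q+\log N)$, such that
$$\Pr\big(|\varphi(x)-\varphi(z)|\ge D\big)\ge1/(8e),\qquad\text{whenever } D\in\mathcal D\text{ and } d(x,z)>D.$$

**Proof.** We identify points at distance zero. For $D\in\mathcal D$, put
$$\beta(x)=1+\log\frac{\#B[x,D]}{\#B[x,D/8]},\qquad t(x)=\frac D{16\beta(x)}.$$
Take the partition of Proposition 3.1, and mark each of its sets independently with probability $1/2$. Call $x$ active iff $P(x)$ is marked and contains $B[x,t(x)]$. The latter inclusion has probability at least $1/e$. Define
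$$\varphi_D(y)=\max_{x\text{ active}}D\,\big(1-d(x,y)/t(x)\big)_+,$$
with $\varphi_D=0$ if no point is active. This function vanishes on the unmarked sets. If $d(x,z)>D$, then $P(x)\ne P(z)$. Hence $\varphi_D(x)=D$ and $\varphi_D(z)=0$ with probability at least $1/(4e)$.

Suppose that $\varphi_D(y)>\varphi_D(y')$, and let $x$ attain the maximum at $y$. Then $d(x,y)\le D/16$, and so
$$\varphi_D(y)-\varphi_D(y')\le16\beta(x)\,d(y,y')\le16\Big(1+\log\frac{\#B[y,2D]}{\#B[y,D/16]}\Big)d(y,y').$$
For fixed $y$, the expressions in parentheses sum over $D\in\mathcal D$ to at most $q+5\log N$, by telescoping.

Let $\varphi=\sum_D\pm\varphi_D$, with independent uniform signs. Its Lipschitz constant is at most $32(q+5\log N)$. Given all other choices, at least one sign of $\varphi_D$ yields $|\varphi(x)-\varphi(z)|\ge|\varphi_D(x)-\varphi_D(z)|$. The probability estimate follows. □

For the chain distance $d$ of η, put
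$$\omega(z,r)=\sup\{d(x,z):x\in X\cap B(z,r)\},\qquad R_k=\{2^{-j}:2^k\le j<2^{k+1}\}.$$

**Proposition 3.3.** Let η have the Rademacher property. Let $K\subset X$ be compact, and let $K'\subset X$ be a compact neighborhood of $K$. There are constants $C$ and $k_0$ such that the following holds. If $I$ is a nonempty set of integers $k\ge k_0$, if $\Phi_k>0$, and if $s=\sum_{k\in I}2^k/\Phi_k<\infty$, then
$$E=\{z\in K:\ \omega(z,r)>r\Phi_k\text{ for some }k\in I\text{ and }r\in R_k\}$$
satisfies $\lambda(E)\le C\,m_{K'}(1/(Cs))$.

**Proof.** Choose $k_0$ so that all the balls involved lie in $K'$. Since λ is continuous along increasing unions, we may assume that $I$ is finite.

Selecting balls greedily, with the largest radii first, we obtain finitely many disjoint balls $B_i=B(z_i,r_i)$, with $r_i\in R_{k(i)}$ and $k(i)\in I$, and points $x_i\in B_i$, such that
$$d(x_i,z_i)>r_i\Phi_{k(i)},\qquad E\subseteq\bigcup_iB(z_i,2r_i).$$

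By disjointness, the number of indices with $k(i)=k$ is $O(2^{n2^{k+1}})$. Apply Proposition 3.2 to the corresponding points $x_i,z_i$, with $\mathcal D=\Phi_kR_k$, and extend the resulting function to $X$. This gives a random function $\varphi_k$ with $[\varphi_k]\le C_12^k$, where $C_1$ depends only on $n$ and $K'$. With new independent signs, put
$$g=\frac1{C_1s}\sum_{k\in I}\pm\frac{\varphi_k}{\Phi_k}.$$
Then $[g]\le1$. For each $i$, we have $|g(x_i)-g(z_i)|\ge r_i/(C_1s)$ with probability at least $1/(16e)$. In this event, (4) gives $Tg>1/(4C_1s)$ on $B_i$. Taking expectations, we get
$$m_{K'}\big(1/(4C_1s)\big)\ge\frac1{16e}\sum_i\lambda(B_i)\ge\frac{2^{-n}}{16e}\,\lambda(E).\qquad\square$$

From Propositions 1.1 and 3.3, we derive the general necessary condition.

**Theorem 3.1.** Let η be any kernel on an open set $X\subseteq\mathbb R^n$ with the Rademacher property.

(a) For every compact set $K\subset X$,
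$$\lim_{M\to\infty}\ \limsup_{r\to0}\ \lambda\{z\in K:\omega(z,r)>Mr\log(1/r)\}=0.$$

(b) Let $\Phi:(0,1/2]\to(0,\infty)$ be nonincreasing, with $\int_0^{1/2}dr/(r\Phi(r))<\infty$. Then $\omega(z,r)=o(r\Phi(r))$ for a.e. $z\in X$. This applies to $\Phi(r)=\log^{1+\varepsilon}(1/r)$ for every $\varepsilon>0$.

**Proof.** For small $r$, there are $k$ and $r'\in R_k$ with $r'/2<r\le r'$.

(a) If $\omega(z,r)>Mr\log(1/r)$, then $\omega(z,r')>r'M2^k/3$. Apply Proposition 3.3 with $I=\{k\}$ and $\Phi_k=M2^k/3$, so that $s=3/M$. Then use Proposition 1.1.

(b) Fix $\varepsilon>0$, and put $\Phi_k=\varepsilon\Phi(2^{-2^k})$. Comparison with the integrals over $[2^{-2^k},2^{-2^{k-1}}]$ shows that $\sum_k2^k/\Phi_k<\infty$. Apply Proposition 3.3 with $I=\{k:k\ge k_1\}$, and let $k_1\to\infty$.

For a.e. $z$, we obtain $\omega(z,r')\le r'\Phi_k$ for all large $k$ and all $r'\in R_k$. Hence $\omega(z,r)\le2\varepsilon r\Phi(r)$ for all small $r$. Let $\varepsilon\to0$ along a sequence. □

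## 4. Sharpness Results

In this section, we construct kernels with the Rademacher property and an empty Stepanov set.

A *test system of size* $(N,\Lambda)$ consists of a metric space $Z$ of diameter at most $N$ and maps $\gamma_1,\dots,\gamma_N:[0,1]\to Z$, where $N\ge2$, such that
$$\gamma_i(0)=\gamma_i(1),\qquad\operatorname{diam}\gamma_i([0,1])\ge\Lambda,\qquad\frac1N\sum_{i=1}^N\operatorname{osc}(\varphi\circ\gamma_i)\le1 \tag{11}$$
for every 1-Lipschitz function $\varphi:Z\to\mathbb R$. Here, osc is the supremum minus the infimum. The system is *continuous* iff $Z$ is path connected and all the $\gamma_i$ are continuous.

The first construction below is the expander obstruction of Ref. 15. The second uses the averaging over coordinates familiar from metric cotype (Ref. 16).

**Proposition 4.1.** There are $c_0>0$ and test systems with arbitrarily large $N$ and $\Lambda\ge c_0\log N$. There are also continuous test systems with arbitrarily large Λ.

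**Proof.** By the existence of expanders (see Ref. 17), there are $C\ge1$ and connected regular graphs of fixed degree, with arbitrarily many vertices $v$, with the following property. For every function φ on the vertices, the mean of $|\varphi(a)-\varphi(b)|^2$ over all ordered pairs is at most $C^2$ times its mean over the edges.

For large $v$, bounded degree implies that at least half of the ordered pairs are at distance at least $c_1\log v$, with $c_1>0$ fixed. Let $N\in[v^2/2,v^2]$ be the number of these pairs. To each such pair $(a,b)$, associate the map equal to $b$ at $1/2$ and to $a$ elsewhere. For a 1-Lipschitz φ, the mean oscillation is at most $2C$. Dividing the graph metric by $2C$ proves the first assertion.

For the second, let $q\ge2$ be an integer, and let $Z=[0,q]^q$ with the maximum norm. For $y\in Z$, let $I(y,i)$ be the segment that crosses $Z$ through $y$ in the $i$th coordinate direction. For $y\in\{0,\dots,q-1\}^q$ and $i\le q$, take a loop that runs forth and back along $I(y,i)$.

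If φ is 1-Lipschitz, then $\sum_i|\partial_i\varphi|\le1$ a.e. Moreover,
$$\operatorname{osc}_{I(y,i)}\varphi\le2+\int_{I(y',i)}|\partial_i\varphi|,\qquad\forall y'\in y+[0,1]^q.$$
Averaging over $y'$, $y$, and $i$ bounds the mean oscillation by 3. Dividing the metric by 3 gives a continuous system of size $(q^{q+1},q/3)$. □

**Proposition 4.2.** For $j\ge1$, let $\delta_j=2^{-j}$, let $r_j>0$, and let a test system of size $(N_j,\Lambda_j)$ be given. Put $\ell_j=N_jr_j$ and $\rho_j=N_j^2r_j$, and assume that
$$\rho_1\le1,\qquad\rho_{j+1}\le\delta_j^2r_j. \tag{12}$$
Let $h:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Assume that, for a.e. $t$,
$$h'(t)=0,\qquad h(t+\rho_j)-h(t-\rho_j)\le\delta_j^2r_j\quad\text{for all large }j. \tag{13}$$
Then there is a skew kernel η on $\mathbb R^n$ with the Rademacher property such that, for all $x$, $z$, and $j$,
$$\|\eta(x,z)\|\ge\sum_{k=1}^n|h(x^k)-h(z^k)|,\qquad\omega(z,2r_j)\ge\delta_j^3r_j\Lambda_j/2, \tag{14}$$
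where $x^k$ denotes the $k$th coordinate. If all the systems are continuous, so is η.

**Proof.** Let $(Z_j,d_j)$ and $\gamma_{j,i}$ form the $j$th system. We define a map $u_j:\mathbb R\to Z_j$ of period $\rho_j$. Divide $[0,\rho_j)$ into $N_j$ blocks of length $\ell_j$, and each block into $N_j$ cells of length $r_j$. The final part of a cell, of length $\delta_jr_j$, is called its tip.

On the $i$th block, $u_j$ equals $\gamma_{j,i}(0)$ outside the tips, and it runs through $\gamma_{j,i}$ on each tip. Within the last tip of the block, it then also moves to $\gamma_{j,i+1}(0)$, with indices modulo $N_j$. It does so along a path if the system is continuous, and by a jump otherwise. All these motions are parametrized by the Cantor function, so $u_j$ is constant near almost every point.

Put $\varepsilon_j=\delta_j^3r_j$ and
$$d_0(x,z)=\sum_{j\ge1}\varepsilon_j\,d_j(u_j(x^1),u_j(z^1))+\sum_{k=1}^n|h(x^k)-h(z^k)|.$$
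The $j$th term is at most $\delta_j^3\ell_j\le1$. By (12), the terms with index greater than $j$ have sum at most $\delta_j^2r_j$. Thus $d_0$ is a pseudometric, and it is continuous if the systems are. Define η by (2). Every open interval of length $4r_j$ contains a whole cell, so (14) holds.

By the McShane theorem and a countable covering, it remains to prove that a function $g:\mathbb R^n\to\mathbb R$ which is 1-Lipschitz for $d_0$ is differentiable a.e.

Tile $\mathbb R^n$ by the half-open cubes of the grid $\rho_j\mathbb Z^n$. The blocks divide each cube into $N_j$ slabs. Call a cube $Q$ quiet iff, on $Q$, the maps $u_i(x^1)$, $i<j$, are constant and each $h(x^k)$ has oscillation at most $\delta_j^2r_j$. On a quiet cube,
$$|g(x)-g(y)|\le\varepsilon_jd_j(u_j(x^1),u_j(y^1))+(n+1)\delta_j^2r_j.$$
Hence the function
$$\varphi_Q(a)=\inf_{y\in Q}\{g(y)/\varepsilon_j+d_j(a,u_j(y^1))\}$$
is 1-Lipschitz on $Z_j$ and satisfies
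$$0\le g(x)-\varepsilon_j\varphi_Q(u_j(x^1))\le(n+1)\delta_j^2r_j,\qquad\forall x\in Q. \tag{15}$$
Call the $i$th slab of $Q$ bad iff $\operatorname{osc}(\varphi_Q\circ\gamma_{j,i})>1/\delta_j$. By (11), at most $\delta_jN_j$ slabs are bad.

Let $E_j$ be the set of points $z$ with at least one of the following properties:

- $z$ lies in a bad slab of a quiet cube;
- $z^1$ is within $\delta_jr_j$ of a tip of $u_j$;
- $z$ is within $2\delta_j\ell_j$ of the boundary of its slab.

The set $E_j$ occupies at most the fraction $(4n+4)\delta_j$ of each cube. By the Borel–Cantelli lemma, almost every $z$ lies in only finitely many $E_j$. Fix such a point $z$ for which, in addition, every coordinate satisfies (13) and each $u_i$ is constant near $z^1$.

For large $j$, all the maps $u_i$, $i<j$, are constant within distance $\delta_{j-1}r_{j-1}$ of $z^1$. By (12)–(13), the cube of the $j$th grid containing $z$ is therefore quiet.

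Let $s=\|x-z\|>0$ be small, and choose $j$ such that $\delta_jr_j\le s<\delta_{j-1}r_{j-1}$. If $s\ge\delta_j\ell_j$, then
$$|g(x)-g(z)|\le d_0(x,z)\le\delta_j^3\ell_j+\delta_j^2r_j+o(s)\le2\delta_js+o(s).$$
If $s<\delta_j\ell_j$, then $x$ and $z$ lie in the same slab, say the $i$th, which is not bad. Their first coordinates avoid its last tip, so $u_j(x^1)$ and $u_j(z^1)$ both lie on $\gamma_{j,i}$. By (15),
$$|g(x)-g(z)|\le\varepsilon_j/\delta_j+(n+1)\delta_j^2r_j\le(n+2)\delta_js.$$
Since $j\to\infty$ as $s\to0$, the function $g$ is differentiable at $z$, with $\nabla g(z)=0$. □

Propositions 4.1 and 4.2 together yield the announced examples.

**Theorem 4.1.** Let $n\ge1$, and let $\theta:(0,1]\to(0,1]$ satisfy $\theta(r)\to0$ as $r\to0$.

(a) There are a skew kernel on $\mathbb R^n$ with the Rademacher property and a sequence $s_j\to0$ such that
$$\inf_{z\in\mathbb R^n}\ \frac{\omega(z,s_j)}{\theta(s_j)\,s_j\log(1/s_j)}\to\infty.$$

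(b) There is a continuous skew kernel on $\mathbb R^n$ with the Rademacher property such that $S=\emptyset$ and
$$\|\eta(x,z)\|\ge\theta(\|x-z\|)\,\|x-z\|,\qquad\text{for }0<\|x-z\|\le1.$$

**Proof.** (a) Take $h=0$, $\rho_1=1$, and $\rho_{j+1}=\delta_j^2r_j$. Given $\rho_j$, choose a system with $\Lambda_j\ge c_0\log N_j$, and put $r_j=\rho_j/N_j^2$ and $s_j=2r_j$. We take $N_j$ so large that $N_j\ge1/\rho_j$ and $\theta(s_j)\le\delta_j^4$. Then $\log(1/s_j)\le3\log N_j$. By (14), the quotient in (a) is at least $c_0/(12\delta_j)$.

(b) Let $F$ be the Cantor function, extended to $\mathbb R$ by $F(t+1)=F(t)+1$. For $k\ge0$, put
$$b_k=2\sqrt n\,\sup\{\theta(r):r\le\min\{1,2^{1-k}\sqrt n\}\}.$$
These numbers decrease to zero. Define
$$h(t)=\sum_{k\ge0}(b_k-b_{k+1})\,2^{-k}F(2^kt).$$
This function is continuous and nondecreasing, and its increments are 1-periodic. By termwise differentiation of a series of monotone functions, $h'=0$ a.e. Since $F(t+\tau)-F(t)\ge\tau/2$ for $\tau\ge1$, we have
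$$h(t+\tau)-h(t)\ge b_k\tau/2,\qquad\text{whenever }\tau\ge2^{-k}.$$

If $0<s=\|x-z\|\le1$, some coordinates of $x$ and $z$ differ by a number $\tau\in[s/\sqrt n,s]$. Taking $k$ with $2^{-k}\le\tau<2^{1-k}$, we get
$$\sum_{i=1}^n|h(x^i)-h(z^i)|\ge\theta(s)\,s.$$

Choose continuous systems with $\Lambda_j\ge\delta_j^{-4}$. Then choose $\rho_j=N_j^2r_j$ successively so small that (12) holds and
$$h(t+\rho_j)-h(t-\rho_j)\le\delta_j^2\rho_j/N_j^2$$
for all $t\in[0,1]$ outside a set of measure at most $\delta_j$. This is possible because $h'=0$ a.e. The Borel–Cantelli lemma and periodicity give (13).

The kernel of Proposition 4.2 has the required lower bound. By (14), $\omega(z,2r_j)/r_j\to\infty$ for every $z$, so $S=\emptyset$. □

Let η be the kernel of Theorem 4.1(b). Both η and $x-z$ have the Rademacher property. Their sum is nondegenerate and has an empty Stepanov set, so by Theorem 2.1 it admits a Lipschitz function that is nondifferentiable a.e. The same example, with $Y=(\mathbb R^n,d_0)$ and $u$ the identity, shows that the first variable of $F$ cannot be omitted in Corollary 2.3.

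By Theorem 4.1(a), the order $r\log(1/r)$ in Theorem 3.1(a) is optimal, and the exponent $1+\varepsilon$ in Theorem 3.1(b) cannot be replaced by any exponent smaller than 1. The kernel used for this purpose is discontinuous. We have not determined the optimal order among continuous kernels, nor whether the integral condition in Theorem 3.1(b) is optimal.
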